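\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ypre}{Y_{\mathrm{pre}}}
\newcommand{\Yft}{Y_{\mathrm{ft}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\title{LoRA Attains Its Expressivity Limit:\\ Global Convergence of Gradient Flow in Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) trains adapters on many layers at once, and even for linear networks it has been unclear whether gradient methods find the best model that these adapters can express. We show that they do in linear networks of any depth that have a few idle hidden directions. This class contains all sufficiently wide two-layer networks of full rank, and all such deep networks pre-trained from orthogonal initialization. For every target and every choice of adapter ranks $r_1,\dots,r_N$, gradient flow from almost every initialization converges to a best rank-$(r_1+\dots+r_N)$ approximation of the required update. An update of rank $k$ is therefore learned exactly with rank $\lceil k/N\rceil$ per layer, which is optimal. We need no alignment between the two tasks, no small initialization and no regularization. Some assumption on the network is necessary: in a narrow network, the adapters can diverge at a suboptimal loss from an open set of initializations.
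\end{abstract}

\section{INTRODUCTION}
Low-Rank Adaptation (LoRA) \citep{hu} fine-tunes a network by replacing each frozen weight matrix $W_l$ with $W_l+B_lA_l$ and training only the thin factors $B_l$ and $A_l$. Very small ranks often suffice. \citet{zeng} gave one reason: the ranks of adapters on different layers add up. In a linear network of depth $N$, adapters of rank $r$ can express the best rank-$Nr$ approximation of the required update.

Whether training finds such adapters is a separate question. \citet{xu} began its study with gradient flow (GF) on two-layer matrix factorization (MF). Their result for random initialization needs an update of rank one that shares its singular vectors with the pre-trained weights, and it bounds the loss by a power of the initialization scale. For higher rank they use a spectral initialization built from the target, and each adapter must have at least the rank of the whole update. This leaves open whether LoRA can learn a general task from a random start, and whether adapters on different layers can divide the work between them.

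\myparagraph{Contributions} We answer both questions for deep MF.
\begin{enumerate}
\item Suppose that the pre-trained network has no bottleneck and has some idle hidden directions. Then GF converges to a global minimizer from almost every initialization, for any depth, target and adapter ranks (Theorem~\ref{thm:main}). The limit realizes a best rank-$R$ approximation of the update, where $R$ is the sum of the adapter ranks. We also obtain convergence rates and a version for gradient descent (GD).
\item We derive this from a reduction valid for a broad class of losses. The flow almost surely reaches a second-order critical point of the problem with \emph{one} adapter of rank $R$ on the end-to-end matrix (Theorem~\ref{thm:general}). The main step is to prove that the adapters stay bounded.
\item The exact initialization $B_l(0)=0$ lies in a null set and needs its own statement. We prove that GF then converges to a sum of singular components of the update. The loss tends to zero for every update of rank one, aligned or not, at every initialization scale (Theorem~\ref{thm:zero}). For higher rank, our optimality guarantee requires an arbitrarily small random perturbation of $B_l(0)$.
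\item Without idle directions the main theorem is false, already for $2\times2$ matrices (Theorem~\ref{thm:narrow}).
\end{enumerate}

\subsection{Related Work}
\myparagraph{Theory of LoRA} The closest works are \citet{zeng} and \citet{xu}. The telescoping identity \eqref{eq:UV} below is taken from the former, which does not study optimization. For a single adapter, \citet{rushka} obtain the best low-rank approximation from a spectral initialization, \citet{loraone} analyze an initialization computed from the gradient, and \citet{castin} relate the conditioning at a minimizer to a spectral gap of the update. Another line of work studies the critical points of LoRA with weight decay, using a linearized network \citep{jang}, restricted strong convexity \citep{kim}, or the rank of the frozen features \citep{nguyen}. These results do not show that the ranks of interacting adapters add up under training.

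\myparagraph{Learning Dynamics of Linear Networks} The landscape of two-factor MF goes back to \citet{baldi}. When all weights are trained, consecutive layers obey conservation laws \citep{arora,du}. These laws bound the trajectory \citep{bah} and give lower bounds on singular values \citep{min}. We use the second idea on a subspace where one such law survives under LoRA. That pre-training from orthogonal initialization leaves a large subspace untouched was observed by \citet{yaras}.

\myparagraph{Gradient Trajectories at Infinity} \citet{josz} explain how minima at infinity obstruct optimization and how bounded trajectories exclude them. Our Lemma~\ref{lem:radial} is a weak form of the gradient conjecture at infinity \citep{grandjean,do}. We include a short proof, which uses the characteristic exponents of \citet{kmp}.

\subsection{Notation}
For matrices $X_l$, we write $X_{j:i}=X_j\cdots X_i$, which is the identity if $j<i$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For vectors, including the vector $\theta$ of all trainable weights, $\|\cdot\|$ is the Euclidean norm. ``Almost every'' refers to Lebesgue measure. The letter $c$ denotes positive constants that do not depend on time and may change between lines.

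\section{PRELIMINARIES}
Let $N\ge2$, and let $W_l\in\R^{n_l\times n_{l-1}}$, $1\le l\le N$, be pre-trained weights with $n_0=n$ and $n_N=m$. Put $\Ypre=W_{N:1}$. The LoRA weights are $\theta=(A_l,B_l)_{l=1}^N$, where $B_l\in\R^{n_l\times r_l}$, $A_l\in\R^{r_l\times n_{l-1}}$ and $r_l\ge1$. Given an arbitrary target $\Yft\in\R^{m\times n}$, we consider
\begin{equation}\label{eq:obj}
\min_\theta\ L(\theta)=\tfrac12\|\Yft-M\|_F^2,\qquad M=M_{N:1},\qquad M_l=W_l+B_lA_l .
\end{equation}
The case $N=2$ is the problem of \citet{xu}. Let $\Delta Y=\Yft-\Ypre$ have rank $k$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>k$. Let $R=\sum_l r_l$. A telescoping sum gives
\begin{equation}\label{eq:UV}
M-\Ypre=\sum_{l=1}^N U_lV_l=UV,\qquad U_l=M_{N:l+1}B_l,\qquad V_l=A_lW_{l-1:1},
\end{equation}
where $U=[U_1,\dots,U_N]\in\R^{m\times R}$, and $V\in\R^{R\times n}$ has block rows $V_l$. By the Eckart--Young theorem,
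\[
L(\theta)\ge L^*:=\tfrac12\sum_{i>R}\sigma_i^2\qquad\text{for all }\theta .
\]

\myparagraph{Training Algorithm} We study the GF $\dot\theta=-\nabla L(\theta)$ and write $L(t)$ for $L(\theta(t))$. Solutions exist for all $t\ge0$, because $\int_0^t\|\dot\theta\|\le\sqrt{t\,(L(0)-\inf L)}$.

\myparagraph{Initialization} A statement for almost every $\theta(0)$ holds with probability one under any distribution with a density. An example is to draw the entries of $A_l(0)$ from $\mathcal N(0,\alpha^2)$ and those of $B_l(0)$ from $\mathcal N(0,\beta^2)$, independently, with any $\alpha,\beta>0$. We treat $\beta=0$ in \S\ref{sec:zero}.

Our two assumptions do not involve the target.

\begin{asmp}[No bottleneck]\label{a:rank}
$\rank W_{N:2}=m$ and $\rank W_{N-1:1}=n$.
\end{asmp}

\begin{asmp}[Idle channel]\label{a:idle}
Let $p=2R-r_1-r_N$. There are matrices $J_l\in\R^{n_l\times p}$, $1\le l\le N-1$, with orthonormal columns, and nonzero scalars $\gamma_l$, such that
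\[
W_1^\top J_1=0,\qquad W_NJ_{N-1}=0,\qquad W_lJ_{l-1}=\gamma_lJ_l,\quad W_l^\top J_l=\gamma_lJ_{l-1}\quad(1<l<N).
\]
\end{asmp}

Assumption~\ref{a:rank} implies that $W_{N:l+1}$ has full row rank and $W_{l-1:1}$ has full column rank for $1\le l\le N$. It holds whenever $\Ypre$ is invertible. Assumption~\ref{a:idle} asks for $p$ hidden directions that pass through the network, receive nothing from the input and send nothing to the output. Sufficient width provides them in several standard settings.

\begin{prop}\label{prop:idle}
Let all hidden layers have width $h\ge m+n+p$. Assumption~\ref{a:idle} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $N=2$, with arbitrary weights.
\item[(b)] The weights result from finitely many steps $W_l\leftarrow\lambda W_l-\eta\nabla_{W_l}\ell(W_{N:1})$, started with $W_2,\dots,W_{N-1}$ equal to nonzero multiples of orthogonal matrices. The differentiable loss $\ell$, the step size $\eta$ and the decay factor $\lambda\ne0$ may change at each step.
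\item[(c)] $W_l=I+D_l$ for $1<l<N$, and $h\ge m+n+p+2\sum_l\rank D_l$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:idle}. Case (b) includes stochastic GD with weight decay on any data, and case (c) covers residual networks with low-rank blocks. For $N\ge3$ the assumption is a real restriction: it fails, for example, for Gaussian middle layers.

\subsection{Challenges in the Analysis of Interacting Adapters}
\myparagraph{Adapters Can Cancel} Large adapters in different layers can undo each other, so a bound on the loss does not bound $\theta$. The frozen weights also break the conservation laws between consecutive layers that bound trajectories in full training. Section~\ref{sec:narrow} shows that divergence does occur.

\myparagraph{Adapted Layers Can Lose Rank} An adapter can make $M_l$ singular. In a scalar network with $N=3$, the gradient and the Hessian both vanish where $M_1=M_2=M_3=0$. Results on the avoidance of strict saddles say nothing about such points.

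\section{LEARNING DYNAMICS UNDER RANDOM INITIALIZATION}
We first state the main results. We then explain how one conservation law in the idle channel resolves both challenges.

\subsection{Main Theorem}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:rank} and~\ref{a:idle} hold, and let $\Yft$ be arbitrary. For almost every $\theta(0)$, GF on \eqref{eq:obj} converges to a global minimizer $\theta_\infty$, and $L(\theta_\infty)=L^*$. Moreover, there are $c_1,c_2,\eta_0>0$, depending on the problem and on $\theta(0)$, such that:
\begin{enumerate}
\item If $\sigma_R>\sigma_{R+1}$, in particular if $R=k$, then $L(t)-L^*\le c_1e^{-c_2t}$.
\item If $R>k$, then $L(t)\le c_1(1+t)^{-2}$.
\item GD from $\theta(0)$ with any constant step size $\eta\in(0,\eta_0]$ converges to a global minimizer.
\end{enumerate}
\end{thm}

\myparagraph{Interpretation of the Rank} Let $r_l=r$ for all $l$. Then GF reaches zero loss as soon as $Nr\ge k$, and for $Nr<k$ no choice of adapters does. For example, $k$ adapters of rank one on $k$ layers learn any update of rank $k$. Below the threshold, the adapters jointly recover the $Nr$ leading singular components of $\Delta Y$.

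The squared loss enters only at the end of the argument. To state the general result, we collect the components of the adapters in the idle channel:
\[
\Gamma_l=A_lJ_{l-1}\quad(2\le l\le N),\qquad \Phi_l=J_l^\top B_l\quad(1\le l\le N-1).
\]
Let $\Gamma\in\R^{(R-r_1)\times p}$ have block rows $\Gamma_l$, and let $\Phi=[\Phi_1,\dots,\Phi_{N-1}]\in\R^{p\times(R-r_N)}$. We call $\theta$ \emph{admissible} if
\[
C:=\Gamma^\top\Gamma-\Phi\Phi^\top
\]
has $R-r_1$ positive eigenvalues. Almost every $\theta$ is admissible. Indeed, the square matrix $[\Gamma^\top,\Phi]$ is a surjective linear function of $\theta$, so it is almost everywhere invertible, and Sylvester's law of inertia applies.

\begin{thm}[Reduction to one adapter]\label{thm:general}
Let Assumptions~\ref{a:rank} and~\ref{a:idle} hold. Let $\ell$ be a polynomial on $\R^{m\times n}$ whose restriction to $\{\Ypre+F:\rank F\le R\}$ has bounded sublevel sets. Put
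\[
L(\theta)=\ell(M),\qquad f(U,V)=\ell(\Ypre+UV),\qquad \Psi(\theta)=(U,V),
\]
with $\Psi$ given by \eqref{eq:UV}. From every admissible initialization, GF on $L$ converges to a point $\theta_\infty$ with $\nabla f(\Psi(\theta_\infty))=0$. For almost every initialization, also $\nabla^2f(\Psi(\theta_\infty))\succeq0$.
\end{thm}

Thus any theorem asserting that the second-order critical points of $f$ are optimal yields global convergence of multi-layer LoRA. This covers linear regression, $\ell(M)=\frac12\|Y-MX\|_F^2$ with $XX^\top\succ0$, since replacing $V$ by $V(XX^\top)^{1/2}$ turns $f$ into an MF loss plus a constant. Both theorems are proved in Appendix~\ref{app:main}. The next two subsections work in the setting of Theorem~\ref{thm:general}.

\subsection{Proof Strategy for the Reduction to One Adapter}
A change of basis in the idle channel, applied to all hidden layers at once, preserves the frozen weights and the loss. The corresponding conserved quantity is $C$.

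\begin{lem}[Conservation]\label{lem:cons}
The matrices $A_lA_l^\top-B_l^\top B_l$ and $C$ are constant along GF. If $\theta(0)$ is admissible and $\omega^2$ is the smallest positive eigenvalue of $C$, then $\Gamma\Gamma^\top\succeq\omega^2I$ for all $t\ge0$.
\end{lem}

So the adapters read independent directions of the idle channel at all times. An adapter that cancels an output direction of the frozen network therefore connects that direction to the idle channel. This prevents loss of rank.

\begin{lem}[No loss of rank]\label{lem:sub}
At every admissible $\theta$, the matrices $M_{N:l+1}$, $1\le l\le N$, have full row rank, and the differential $D\Psi(\theta)$ is surjective.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:cons}. Since $L=f\circ\Psi$, first- and second-order optimality conditions pass from $L$ to $f$ on the admissible set. However, $\Psi$ does not map GF on $L$ to GF on $f$, so convergence needs a separate argument.

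\subsection{Proof Strategy for Boundedness}
The level sets of the conserved quantities are unbounded. We therefore study the direction in which a trajectory could leave. Let
\[
\kappa(\theta)=-\frac{\langle\theta,\nabla L(\theta)\rangle}{\|\theta\|\,\|\nabla L(\theta)\|}
\]
be the cosine of the angle between position and velocity.

\begin{lem}[Divergence must be radial]\label{lem:radial}
Let $L$ be any polynomial that is bounded below. If a GF trajectory does not converge, then $\|\theta(t)\|\to\infty$ and $\limsup_{t\to\infty}\kappa(\theta(t))=1$.
\end{lem}

\begin{lem}[LoRA cannot diverge radially]\label{lem:noradial}
Along a GF trajectory with admissible initialization, there is no sequence of times at which $\|\theta\|\to\infty$ and $\kappa(\theta)\to1$.
\end{lem}

The proofs are in Appendices~\ref{app:radial} and~\ref{app:noradial}. The idea of Lemma~\ref{lem:noradial} is as follows. The terms of the gradient that couple two different adapters can be recovered from $\dot\Phi$. If the motion is nearly radial, the conservation law makes these terms small. What remains is a cubic identity, which bounds the radial growth of each adapter in terms of the end-to-end matrix $M$. Since $M$ is bounded, no adapter can account for the growth of $\|\theta\|$.

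\section{LEARNING DYNAMICS UNDER ZERO INITIALIZATION}\label{sec:zero}
The first part of Theorem~\ref{thm:general} is deterministic, so it also applies when the $B_l$ start exactly at zero.

\begin{thm}\label{thm:zero}
Let Assumptions~\ref{a:rank} and~\ref{a:idle} hold, let $k\ge1$, and let $B_l(0)=0$ for all $l$. For almost every $(A_l(0))_l$, GF on \eqref{eq:obj} converges, and
\[
\lim_{t\to\infty}M(t)=\Ypre+\sum_{i\in\mathcal I}\sigma_iu_iv_i^\top
\]
for some singular value decomposition $\Delta Y=\sum_{i\le k}\sigma_iu_iv_i^\top$ and some nonempty $\mathcal I\subseteq\{1,\dots,k\}$. If $k=1$, then $L(t)=O(t^{-2})$.
\end{thm}
The proof is in Appendix~\ref{app:main}.

\myparagraph{Comparison with Small Initialization} For aligned updates of rank one, \citet{xu} bound the loss by a power of $\alpha$ and observe plateaus that depend on $\alpha$. Their simulations use $m=n=10$, $h=100$ and $r=4$, which satisfies our assumptions. For GF, such plateaus are therefore temporary at every $\alpha>0$.

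\section{LEARNING DYNAMICS WITHOUT AN IDLE CHANNEL}\label{sec:narrow}
Assumption~\ref{a:idle} cannot be dropped, even when the adapters can express the target.

\begin{thm}\label{thm:narrow}
Let $N=2$, $r_1=r_2=1$, $W_1=W_2=I_2$, and
\[
\Yft=-I_2+\tfrac14\Omega,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $\min L=0$. However, there is a nonempty open set of initializations from which GF satisfies $L(t)>1/32$ for all $t$ and $\|\theta(t)\|\to\infty$.
\end{thm}

The proof is in Appendix~\ref{app:narrow}. The target is a multiple of a rotation by slightly less than a half turn. Two layers with positive eigenvalues can approach a half turn from the opposite side, but cannot pass it. Padding this network with two hidden units of zero weight changes neither $\Ypre$ nor $\min L$. After the padding, Theorem~\ref{thm:main} gives exponential convergence to zero loss from almost every initialization.

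\section{CONCLUSION}
In linear networks with no bottleneck and an idle channel, GF on LoRA almost surely finds the best model that the adapters can express, and only the sum of the adapter ranks determines the final loss. Three questions remain open. We have not proved optimality from exactly $B_l(0)=0$ when $k\ge2$. Our constants are not explicit, so the rates do not give a polynomial bound on the training time. Finally, for $N\ge3$ we do not know whether width alone can replace Assumption~\ref{a:idle}.

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Preliminary Lemmas}
We use four known facts. In the first three, $L$ is a polynomial on $\R^d$.
\begin{enumerate}
\item[(F1)] A GF trajectory that has an accumulation point converges to a critical point \citep{loj}.
\item[(F2)] There is $\vartheta_0\in(0,1)$, depending only on $d$ and $\deg L$, such that every $\theta_0$ has a neighborhood on which $\|\nabla L\|\ge c|L-L(\theta_0)|^{\vartheta_0}$ for some $c>0$ \citep{dk}.
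\item[(F3)] The initializations from which GF converges to a critical point whose Hessian has a negative eigenvalue form a null set. The critical points need not be isolated \citep{bah}.
\item[(F4)] Suppose that finitely many semialgebraic functions have limits in $[-\infty,\infty]$ along a sequence in a semialgebraic set. Then they have the same limits along a semialgebraic arc in that set. This is the curve selection lemma, applied after mapping each coordinate and each function by $u\mapsto u/\sqrt{1+u^2}$. Moreover, a semialgebraic function of $s\to\infty$ has a convergent Puiseux expansion in $1/s$, which may be differentiated termwise \citep{bcr}.
\end{enumerate}
The next lemma is classical \citep{baldi}. We include a proof that needs no condition on $\Delta Y$ or $R$.

\begin{lem}\label{lem:mf}
Let $(U,V)$ be a critical point of $f=\frac12\|\Delta Y-UV\|_F^2$. Then $UV$ is the sum of some of the terms in a singular value decomposition of $\Delta Y$. If also $\nabla^2f(U,V)\succeq0$, then $f(U,V)=L^*$.
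\end{lem}
\begin{proof}
Put $F=UV$ and $E=\Delta Y-F$. Criticality means $U^\top E=0$ and $EV^\top=0$. Hence $F^\top E=0$ and $EF^\top=0$, so decompositions of $F$ and $E$ combine into one of $\Delta Y$.

Let the Hessian be positive semidefinite. If $E=0$ we are done. Otherwise let $(\sigma,u,v)$ be a top singular triple of $E$, and note that $U^\top u=0$. For $x,y\in\R^R$, the Hessian form in the direction $(ux^\top,yv^\top)$ equals $\|V^\top x\|^2+\|Uy\|^2-2\sigma x^\top y$. Replacing $(x,y)$ by $(ax,y/a)$ and taking the infimum over $a>0$ gives
\[
\sigma\,x^\top y\le\|V^\top x\|\,\|Uy\| .
\]
The choice $x=y$ shows that $U$ and $V^\top$ are injective, so $\rank F=R$. If $(\tau,u',v')$ is a singular triple of $F$ with $\tau>0$, the choice $x=U^\top u'$, $y=Vv'$ gives $\sigma\tau\le\tau^2$. Thus $F$ consists of $R$ leading terms of $\Delta Y$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:general} and~\ref{thm:zero}}\label{app:main}
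Here we assume Lemmas~\ref{lem:cons}--\ref{lem:noradial}, whose proofs do not use this section.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:UV} and the hypothesis on $\ell$, the polynomial $L$ is bounded below. Lemmas~\ref{lem:radial} and~\ref{lem:noradial} show that a trajectory with admissible initialization converges. Its limit $\theta_\infty$ is critical, and is admissible because $C$ is conserved. At $\theta_\infty$ we have $0=\nabla L=D\Psi^\top\nabla f$, so $\nabla f=0$ by Lemma~\ref{lem:sub}. It follows that
\[
\nabla^2L=D\Psi^\top(\nabla^2f)\,D\Psi\qquad\text{at }\theta_\infty .
\]
By (F3), almost every initialization is admissible and has $\nabla^2L(\theta_\infty)\succeq0$. Surjectivity of $D\Psi$ then gives $\nabla^2f\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:general} and Lemma~\ref{lem:mf} give convergence with $L(\theta_\infty)=L^*$. It suffices to prove the rates for large $t$. Write $F=UV$ and $E=\Delta Y-F$.

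\emph{Part 1.} Choose orthonormal bases in which $\Delta Y=\diag(S,T)$, where $S=\diag(\sigma_1,\dots,\sigma_R)$ and $\|T\|=\sigma_{R+1}$. The limit of $F$ is $\diag(S,0)$. Nearby matrices of rank at most $R$ have coordinates $X=(X_{11},X_{12},X_{21})$ given by
\[
F=\begin{pmatrix}S+X_{11}&X_{12}\\X_{21}&X_{21}(S+X_{11})^{-1}X_{12}\end{pmatrix}.
\]
In these coordinates,
\[
\tfrac12\|E\|_F^2-L^*=\tfrac12\|X\|_F^2-\langle T,X_{21}S^{-1}X_{12}\rangle+O(\|X\|_F^3).
\]
The quadratic part is at least $\frac12(1-\sigma_{R+1}/\sigma_R)\|X\|_F^2$, so $X=0$ is a nondegenerate minimum. The map $(U,V)\mapsto X$ is a submersion, because the leading $R\times R$ blocks of $U$ and $V$ are invertible. By Lemma~\ref{lem:sub}, $\theta\mapsto X$ is a submersion at $\theta_\infty$. Hence $\|\nabla L\|^2\ge c(L-L^*)$ near $\theta_\infty$, which gives the exponential rate.

\emph{Part 2.} Now $E\to0$. Put $g=\|U^\top E\|+\|EV^\top\|$, so that $\|\nabla L\|\ge cg$ near $\theta_\infty$ by Lemma~\ref{lem:sub}. At each large time, choose orthonormal bases in which $F=\diag(F_1,F_2)$, where $F_1$ is $k\times k$ and has singular values at least $\sigma_k/2$. (If $k=0$, this block is empty.) Partition $E$ in the same way.

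Since $F^\top E$ and $EF^\top$ are $O(g)$, so are $E_{11}$, $E_{12}$ and $E_{21}$. Since $\rank(F+E)=k$,
\[
F_2+E_{22}=E_{21}(F_1+E_{11})^{-1}E_{12}=O(g^2).
\]
The matrix $EF^\top E=(EV^\top)(U^\top E)$ is $O(g^2)$, and its lower right block is $E_{21}F_1^\top E_{12}+E_{22}F_2^\top E_{22}$. Therefore $E_{22}E_{22}^\top E_{22}=O(g^2)$, and so $\|E\|^3=O(g^2)$. This gives $\dot L\le-cL^{3/2}$ and $L(t)=O(t^{-2})$.

\emph{Part 3.} We use the trapping argument of \citet{absil}. Let (F2) hold on the ball of radius $2\rho$ about $\theta_\infty$, and put $\varphi=(L-L^*)^{1-\vartheta_0}$. For all small $\eta$, a GD step from a point $\theta$ with $\|\theta-\theta_\infty\|<\rho$ ends at a point $\theta^+$ of that ball and satisfies
\[
L(\theta)-L(\theta^+)\ge\tfrac12\|\nabla L(\theta)\|\,\|\theta^+-\theta\|.
\]
Concavity and (F2) give $\|\theta^+-\theta\|\le c'(\varphi(\theta)-\varphi(\theta^+))$, with $c'$ independent of $\eta$. Hence the open neighborhood $\{\theta:\|\theta-\theta_\infty\|+c'\varphi(\theta)<\rho\}$ of $\theta_\infty$ is invariant under GD, and GD sequences in it have finite length. Their limits are critical, and so have loss $L^*$ by (F2). GF enters this neighborhood in finite time. By convergence of Euler's method on bounded time intervals, so does GD for all small $\eta$.
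\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Initially $\Phi=0$, and $\Gamma$ has full row rank for almost every $(A_l(0))_l$. So $\theta(0)$ is admissible. Theorem~\ref{thm:general} and Lemma~\ref{lem:mf} give convergence and the form of the limit. For almost every $A_1(0)$ we have $\dot B_1(0)=W_{N:2}^\top\Delta Y A_1(0)^\top\ne0$. Hence $L(\theta_\infty)<L(0)=\frac12\|\Delta Y\|_F^2$, and $\mathcal I$ is nonempty. If $k=1$, then $L(\theta_\infty)=0$ and $R>k$. Part 2 above used only these two facts and admissibility, so it gives the rate.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:cons} and~\ref{lem:sub}}\label{app:cons}
Put $E=-\nabla\ell(M)$, $P_l=M_{N:l+1}$, $Q_l=M_{l-1:1}$ and $Z_l=A_lQ_l$. Recall that $U_l=P_lB_l$. The flow is
\begin{equation}\label{eq:flow}
\dot B_l=P_l^\top EZ_l^\top,\qquad \dot A_l=U_l^\top EQ_l^\top .
\end{equation}
Telescoping in the two directions gives
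\begin{equation}\label{eq:tel}
P_l=W_{N:l+1}+\sum_{i>l}U_iA_iW_{i-1:l+1},\qquad Q_i=W_{i-1:1}+\sum_{l<i}W_{i-1:l+1}B_lZ_l .
\end{equation}
For $1\le l<i\le N$, let $\gamma_{il}=\prod_{l<j<i}\gamma_j\ne0$. Assumption~\ref{a:idle} gives
\[
W_{i-1:l+1}J_l=\gamma_{il}J_{i-1},\qquad J_{i-1}^\top W_{i-1:l+1}=\gamma_{il}J_l^\top,\qquad W_{N:l+1}J_l=0,\qquad J_{i-1}^\top W_{i-1:1}=0.
\]
Substituting into \eqref{eq:tel}, we obtain, for $l\le N-1$ and $i\ge2$ respectively,
\begin{equation}\label{eq:PJ}
P_lJ_l=\sum_{i>l}\gamma_{il}U_i\Gamma_i,\qquad J_{i-1}^\top Q_i=\sum_{l<i}\gamma_{il}\Phi_lZ_l .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
By \eqref{eq:flow}, $\dot A_lA_l^\top=U_l^\top EZ_l^\top=B_l^\top\dot B_l$, which gives the first conservation law. Define a block matrix $K$, with block rows $2\le i\le N$ and block columns $1\le l\le N-1$, by
\begin{equation}\label{eq:K}
K_{il}=\gamma_{il}\,U_i^\top EZ_l^\top\quad(i>l),\qquad K_{il}=0\quad(i\le l).
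\end{equation}
Equations \eqref{eq:flow} and \eqref{eq:PJ} give
\begin{equation}\label{eq:idleflow}
\dot\Phi=\Gamma^\top K,\qquad \dot\Gamma=K\Phi^\top .
\end{equation}
Thus $\Gamma^\top\dot\Gamma=\dot\Phi\Phi^\top$, and $C$ is constant. Finally, $\Gamma^\top\Gamma\succeq C$. If $\theta(0)$ is admissible, the $R-r_1$ largest eigenvalues of $\Gamma^\top\Gamma$ are therefore at least $\omega^2$. These are the eigenvalues of $\Gamma\Gamma^\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
We have $P_N=I$. Suppose that $u^\top P_l=0$ for some $l<N$. Then $\sum_{i>l}\gamma_{il}(u^\top U_i)\Gamma_i=0$ by \eqref{eq:PJ}. The rows of $\Gamma$ are independent at an admissible point, so $u^\top U_i=0$ for all $i>l$. Now \eqref{eq:tel} gives $u^\top W_{N:l+1}=0$, and hence $u=0$.

It remains to realize arbitrary variations of $U$ and $V$. Since $W_{l-1:1}$ has full column rank, we can choose $dA_l$ to give any prescribed $dV_l=dA_l\,W_{l-1:1}$. Next, $dU_l=P_l\,dB_l+dP_l\,B_l$, where $dP_l$ involves only the layers above $l$. Since $P_l$ has full row rank, we can solve for $dB_N,dB_{N-1},\dots,dB_1$ in turn. This paragraph used only Assumption~\ref{a:rank} and the full row rank of the $P_l$.
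\end{proof}

\section{Proof of Lemma~\ref{lem:radial}}\label{app:radial}
\begin{proof}
By (F1), $\|\theta(t)\|\to\infty$. The trajectory is not constant, so $\nabla L$ never vanishes on it. After subtracting a constant from $L$, we have $L(t)>0$ and $L(t)\to0$. Suppose for contradiction that $\kappa(\theta(t))\le\kappa_0$ for all large $t$, where $0<\kappa_0<1$. The trajectory then eventually stays in the semialgebraic set
\[
\Sigma=\{\theta:\ \|\theta\|>1,\ 0<L<1,\ \nabla L\ne0,\ \kappa\le\kappa_0\}.
\]
On $\Sigma$ define $x=\log\|\theta\|$, $y=-\log L$ and $q=L/(\|\theta\|\|\nabla L\|)$. The function $q$ is semialgebraic. Along the trajectory, $y$ increases to infinity and
\begin{equation}\label{eq:xy}
\dot x=\kappa q\,\dot y\le q\,\dot y .
\end{equation}

\emph{Step 1: semialgebraic arcs.} Call a semialgebraic arc $\xi$ in $\Sigma$ \emph{escaping} if $\|\xi\|\to\infty$ and $L(\xi)\to0$. Parametrize its tail by $s=\|\xi\|$. By (F4), $\xi'(s)=\xi(s)/s+o(1)$ and $L(\xi(s))\sim as^{-b}$ with $a,b>0$. We differentiate $L(\xi(s))$ once by its expansion and once by the chain rule:
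\[
-(b+o(1))\,L/s=\langle\nabla L,\xi'\rangle=-(\kappa+o(1))\|\nabla L\| .
\]
Thus $q=\kappa/b+o(1)$. Since $x/y\to1/b$, every escaping arc satisfies
\begin{equation}\label{eq:arc}
\lim q\le\kappa_0\lim(x/y)<\infty .
\end{equation}

\emph{Step 2: the loss decays faster than any power of $\|\theta\|$.} The function $q$ is bounded on the tail of the trajectory. Otherwise (F4) would give an escaping arc with $q\to\infty$, contrary to \eqref{eq:arc}. By \eqref{eq:xy},
\[
0\le\tau_*:=\limsup_{t\to\infty}x/y\le\limsup_{t\to\infty}q=:q_*<\infty .
\]
Let $\tau>\tau_*$ be rational. The trajectory eventually stays in the semialgebraic set $\Sigma\cap\{\|\theta\|\le L^{-\tau}\}$. By (F4), this set contains an escaping arc on which $q\to q_*$. On that arc $x/y\le\tau$, so \eqref{eq:arc} gives $q_*\le\kappa_0\tau$. Letting $\tau$ decrease to $\tau_*$, we get $\tau_*\le\kappa_0\tau_*$. Hence $\tau_*=0$.

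\emph{Step 3: finite length.} Fix a rational $\vartheta\in(\vartheta_0,1)$, and define
\[
v(s)=\sup\bigl\{v\in[0,1]:\ \|\nabla L(\theta)\|\ge L(\theta)^\vartheta\text{ whenever }\|\theta\|\le s\text{ and }0<L(\theta)<v\bigr\}.
\]
By (F2) and compactness, $v(s)>0$ for every $s$. The function $v$ is semialgebraic, so $v(s)\ge s^{-j}$ for some $j$ and all large $s$. Step 2 gives $L(t)<\|\theta(t)\|^{-j}$ for large $t$. At such times $\|\nabla L\|\ge L^\vartheta$, and so
\[
\|\dot\theta\|\le\frac{\|\nabla L\|^2}{L^\vartheta}=-\frac1{1-\vartheta}\frac{d}{dt}L^{1-\vartheta}.
\]
The trajectory therefore has finite length, which contradicts $\|\theta(t)\|\to\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lem:noradial}}\label{app:noradial}
\begin{proof}
We keep the notation of Appendix~\ref{app:cons}. The matrix $M$ is bounded along the trajectory, by \eqref{eq:UV} and the monotonicity of the loss. Suppose that a sequence as in the lemma exists. Along it, put
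\[
s=\|\theta\|\to\infty,\qquad \delta=\|\dot\theta\|>0,\qquad \varepsilon=\|\dot\theta/\delta-\theta/s\|=\sqrt{2-2\kappa}\to0 .
\]

\emph{Step 1: the coupling between adapters is small.} Let $H=(\Gamma\Gamma^\top)^{-1}\Gamma$. Then $H\Gamma^\top=I$, and $\|H\|^2\le\omega^{-2}$ by Lemma~\ref{lem:cons}. Although $\Phi$ may be large, the conservation law bounds $H\Phi$:
\[
\|H\Phi\|^2=\|H(\Gamma^\top\Gamma-C)H^\top\|\le1+\|C\|/\omega^2 .
\]
By \eqref{eq:idleflow}, $K=H\dot\Phi$. Since $\|\dot\Phi-(\delta/s)\Phi\|\le\delta\varepsilon$, it follows that
\begin{equation}\label{eq:Ksmall}
\|K\|\le c\,\delta\,(1/s+\varepsilon).
\end{equation}

\emph{Step 2: removing the coupling from the gradient.} Substituting \eqref{eq:tel} into \eqref{eq:flow} gives
\begin{align*}
\dot B_l&=W_{N:l+1}^\top(EZ_l^\top)+\sum_{i>l}W_{i-1:l+1}^\top A_i^\top\,(U_i^\top EZ_l^\top),\\
\dot A_i&=(U_i^\top E)W_{i-1:1}^\top+\sum_{l<i}(U_i^\top EZ_l^\top)\,B_l^\top W_{i-1:l+1}^\top .
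\end{align*}
By \eqref{eq:K}, both sums have norm at most $cs\|K\|$. By Assumption~\ref{a:rank}, $W_{N:l+1}^\top$ has a left inverse and $W_{i-1:1}^\top$ has a right inverse. Together with \eqref{eq:Ksmall}, this gives, for every $l$,
\begin{equation}\label{eq:EZ}
\|EZ_l^\top\|+\|U_l^\top E\|\le c\,(\delta+s\|K\|)\le c\,\delta\,(1+s\varepsilon).
\end{equation}

\emph{Step 3: the cubic identity.} Since $P_lM_lQ_l=M$, equation \eqref{eq:flow} yields
\[
\dot B_l^\top(W_l+B_lA_l)\dot A_l^\top=Z_lE^\top P_lM_lQ_lE^\top U_l=(EZ_l^\top)^\top M\,(U_l^\top E)^\top .
\]
The matrices $M$ and $W_l$ are bounded, so \eqref{eq:EZ} gives
\[
\frac{\|\dot B_l^\top B_lA_l\dot A_l^\top\|}{s^2\delta^2}\le c\,(1/s+\varepsilon)^2\longrightarrow0 .
\]
Pass to a subsequence on which $\theta/s$ converges to a unit vector $\bar\theta=(\bar A_l,\bar B_l)_l$. Then $\dot\theta/\delta\to\bar\theta$ as well, and therefore
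\[
\bar B_l^\top\bar B_l\,\bar A_l\bar A_l^\top=0\qquad\text{for every }l .
\]
Dividing the first conservation law of Lemma~\ref{lem:cons} by $s^2$ shows that $\bar A_l\bar A_l^\top=\bar B_l^\top\bar B_l$. This symmetric matrix has square zero, so it vanishes. Hence $\bar\theta=0$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:idle}}\label{app:idle}
\begin{proof}
For (c), the subspace
\[
\ker W_1^\top\cap\ker W_N\cap\bigcap_{1<l<N}(\ker D_l\cap\ker D_l^\top)
\]
has dimension at least $p$. Let all $J_l$ equal one orthonormal $p$-frame in it, and take $\gamma_l=1$. Part (a) is the case $N=2$.

For (b), write the initial middle layers as $W_l=\gamma_lO_l$ with $O_l$ orthogonal. Choose an orthonormal $p$-frame $J_1$ in $\ker W_1^\top\cap\ker W_{N:2}$, which has dimension at least $h-m-n$, and put $J_l=O_lJ_{l-1}$. Assumption~\ref{a:idle} then holds initially. Whenever it holds, the gradient $G_l=W_{N:l+1}^\top(\nabla\ell)W_{l-1:1}^\top$ satisfies $J_l^\top G_l=0$ for $l<N$ and $G_lJ_{l-1}=0$ for $l>1$. Each step therefore preserves the assumption, with the same $J_l$ and with $\gamma_l$ multiplied by $\lambda$.
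\end{proof}

\section{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}
\begin{proof}
Direct multiplication gives
\begin{equation}\label{eq:ex}
\begin{pmatrix}-1&\mp33/2\\ \pm1/4&49/16\end{pmatrix}\begin{pmatrix}1&\mp65/4\\0&1\end{pmatrix}=-I\pm\tfrac14\Omega ,
\end{equation}
and each factor differs from $I$ by a matrix of rank one. The upper signs show that $\min L=0$.

Let $x=\Omega A_1^\top$, so that $A_1x=0$ and $M_1x=x$. Define
\[
\chi=\det[x,Mx],\qquad \mathcal T=\{\theta:\ L<1/2,\ \det M_1>0,\ \chi<0\}.
\]
The set $\mathcal T$ is open. It is nonempty, because the lower signs in \eqref{eq:ex} give $L=1/4$, $\det M_1=1$ and $\chi=-\|x\|^2/4<0$.

\emph{The set $\mathcal T$ is invariant.} If $L<1/2$, then $\|M-\Yft\|<1$, so $z^\top Mz<0$ for all $z\ne0$. Hence every real eigenvalue of $M$ is negative, and $\det M>0$. A trajectory starting in $\mathcal T$ keeps $L<1/2$. By continuity it keeps $\det M_1>0$ and $\det M_2>0$. The eigenvalues of $M_2$ are $1$ and $\det M_2$, so both are positive.

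If $x=0$, then $M=M_2$, which is impossible. If $x\ne0$ and $\chi=0$, then $Mx=M_2x$ is a multiple of $x$, so $M$ and $M_2$ share a real eigenvalue. This is also impossible. Thus $\chi$ stays negative.

\emph{The loss stays large.} On $\mathcal T$ we have
\[
\|\Yft-M\|\,\|x\|^2\ge\det[x,(\Yft-M)x]=\tfrac14\|x\|^2-\chi>\tfrac14\|x\|^2 .
\]
Hence $L>1/32$.

\emph{The trajectory diverges.} Otherwise, by (F1), it converges to a critical point with $1/32\le L<1/2$. There both $M$ and $M-I=UV$ are invertible. Since $M_2$ is invertible, the second paragraph of the proof of Lemma~\ref{lem:sub} shows that $D\Psi$ is surjective. Hence $U^\top(\Yft-M)=0$. As $U$ is an invertible $2\times2$ matrix, this forces $L=0$, a contradiction.
\end{proof}

\end{document}
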